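# Does a Smaller Step Help? Sharp Optimization Time Bounds for On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

*On-policy distillation (OPD)* can compare a student with its teacher over whole sequences or one token at a time. On a binary tree of depth $L$, Strauss, Fowl and Razin (2026) proved that sequence-level OPD with learning rate $\eta$ needs $\exp(\eta L^2/16)$ steps, whereas token-level OPD needs $O(L\ln L)$ for fixed $\eta$. Their lower bound comes from one large initial update and disappears for small $\eta$. We prove that the slowdown does not disappear. On the same task, every learning rate schedule, with or without momentum, must accumulate a total step size of $\exp(L^2/16)$. We then find the worst case over all teachers with the same minimal token probability. For every $\eta\in(0,2]$, it is $\eta^{-1}\exp\big((\tfrac12-o(1))L^2\big)$ steps. The upper bound follows from a regret inequality, valid for any teacher and initialization, that is exponential only in the initial reverse KL divergence along the target path. Finally, token-level OPD with reverse KL takes $\Theta(L/\ln L)$ steps for fixed $\eta$, so both sides of the separation are sharp.

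## 1 Introduction

In *on-policy distillation (OPD)*, a student language model generates outputs and a teacher scores them (Agarwal et al., 2024; Gu et al., 2024). The sequence-level objective is the reverse KL (RKL) divergence between the two distributions over complete outputs. Token-level objectives compare next-token distributions only, and ignore the effect of a token on what follows it.

Strauss, Fowl and Razin (2026), henceforth SFR, showed that this choice can have a large effect on optimization time. They identified a *future agreement bias*: sequence-level OPD prefers tokens after which the student already resembles the teacher. Their Theorem 1 considers a tree navigation task of depth $L$, an error level $\epsilon\in(0,1/8)$ and a learning rate $\eta\in(0,2]$, subject to
$$L\ge 8\ln(1/\epsilon)+\sqrt{(128/\eta)\ln(1/\epsilon)}.$$
It states that sequence-level OPD needs at least $\exp(\eta L^2/16)$ steps to succeed with probability $1-\epsilon$. Token-level OPD with the RKL, forward KL (FKL) or Jensen–Shannon (JS) divergence needs $O\big(\eta^{-1}L(\ln L+\epsilon^{-1})\big)$ steps.

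The learning rate appears in the exponent because the proof rests on the first update, which moves a logit by order $\eta L^2$. At $\eta=16L^{-2}\ln L$, for example, the lower bound equals $L$ and no separation remains. The theorem therefore leaves open whether a smaller learning rate or a warm-up makes sequence-level OPD efficient. It also gives no upper bound for sequence-level OPD, so the true size of the separation was unknown. We settle both questions.

### 1.1 Main Contributions

**Lower bounds: the slowdown survives every learning rate (Section 3).** For the teacher of SFR and $\eta\le1$, we replace $\exp(\eta L^2/16)$ by $\exp(L^2/16)/\eta$. The proof covers adaptive schedules and momentum. It also gives superexponential bounds when the teacher's token probabilities are only polynomially small. Modifying the teacher on $O(\ln L)$ levels of one incorrect branch raises the exponent to $(\frac12-o(1))L^2$.

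**Upper bounds: the separation is sharp (Section 4).** We bound the optimization time of sequence-level OPD for every teacher and initial student. The bound shows that the constant $\frac12$ is optimal. We also determine the order of the token-level time under RKL.

The table compares the results for minimal teacher probability $e^{-L}$, fixed $\epsilon$ and $\eta\in(0,2]$.

| | SFR | This paper |
|---|---|---|
| Sequence level, teacher of SFR | $\ge\exp(\eta L^2/16)$ | $\eta^{-1}\exp(\Theta(L^2))$ |
| Sequence level, worst teacher | $\ge\exp(\eta L^2/16)$ | $\eta^{-1}\exp\big((\frac12-o(1))L^2\big)$ |
| Token-level RKL, fixed $\eta$ | $\Omega(\ln L)$ and $O(L\ln L)$ | $\Theta(L/\ln L)$ |

## 2 Preliminaries

**Notation.** The vocabulary is $\mathcal V=\{\mathtt A,\mathtt B\}$, except in Proposition 1. Outputs have length $L$, and we suppress the fixed prompt. The teacher $q$ is a positive distribution on $\mathcal V^L$. The student $\pi$ is tabular: its parameters $\theta$ are the logits $z_{\mathtt A}[c],z_{\mathtt B}[c]$ at the prefixes $c\in\mathcal V^{<L}$. With $\sigma$ the logistic function, set
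$$\rho(c):=z_{\mathtt A}[c]-z_{\mathtt B}[c],\qquad p(c):=\pi(\mathtt A\mid c)=\sigma(\rho(c)).$$
We write $\pi(c)$ for the probability of the prefix $c$, and $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli distributions. A subscript $t$ denotes evaluation at the iterate $\theta(t)$.

**OPD objectives.** Let $R(c)$ be the divergence $\mathrm{KL}(\pi\|q)$ between the distributions over full continuations of $c$. It is zero on complete outputs, and the chain rule gives
$$R(c)=\mathrm{kl}\big(p(c)\,\|\,q(\mathtt A\mid c)\big)+p(c)R(c\mathtt A)+(1-p(c))R(c\mathtt B).\tag{1}$$
Sequence-level OPD minimizes $\mathcal L_{\rm seq}:=R(\emptyset)$. Define
$$g(c):=\ln\frac{q(\mathtt A\mid c)}{q(\mathtt B\mid c)}-R(c\mathtt A)+R(c\mathtt B).$$
The derivative of (1) in $\rho(c)$ is $p(c)(1-p(c))(\rho(c)-g(c))$, and $R(c)$ enters $R(\emptyset)$ with weight $\pi(c)$. Since both logits move, a unit step along $-\nabla\mathcal L_{\rm seq}$ changes $\rho(c)$ by
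$$d(c):=2\pi(c)\,p(c)(1-p(c))\,\big(g(c)-\rho(c)\big).\tag{2}$$
This is the binary case of Lemma 1 and Proposition 1 of SFR, and $g(c)$ is the log-odds of their tilted teacher.

Token-level RKL differentiates $\sum_c\pi(c)\,\mathrm{kl}(p(c)\|q(\mathtt A\mid c))$ with the weights $\pi(c)$ held fixed. Its update is (2) with the teacher's own log-odds in place of $g(c)$.

**Task and teachers.** The correct output is $y^\star=\mathtt A^L$. For $\delta\in(0,\frac12)$, let $\mathcal T_\delta$ be the class of teachers such that

- every next-token probability is at least $\delta$, and
- $q(\mathtt A\mid c)=1-\delta$ at every proper prefix $c$ of $y^\star$.

The teacher of SFR, denoted $q^{(0)}$, is uniform at prefixes that begin with $\mathtt B$ and has $q^{(0)}(\mathtt A\mid c)=1-\delta$ elsewhere. They take $\delta=e^{-L}$. We use the constants
$$\lambda:=\ln\frac{1-\delta}{\delta},\qquad\Lambda:=\lambda+2,\qquad\kappa:=\mathrm{kl}(\tfrac12\|\delta)=\ln\cosh\frac\lambda2\in\Big[\frac\lambda2-\ln2,\ \frac\lambda2\Big].$$

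Unless stated otherwise, the initial student is uniform at every prefix. For $\epsilon\in(0,\frac18)$, let $T_{\rm seq}$ and $T_{\rm tok}$ be the first times at which $\pi_t(y^\star)\ge1-\epsilon$, under gradient descent with learning rate $\eta$ on the sequence-level and token-level RKL objectives. Our upper bounds on these times assume
$$\lambda\ge2\ln(L/\epsilon).\tag{3}$$
This gives $\delta\le(\epsilon/L)^2$ and hence $q(y^\star)\ge1-\epsilon/2$. It holds for $\delta=e^{-L}$ once $L$ is large.

**Optimizers.** Our lower bounds apply to every sequence of iterates of the form
$$\theta(t)=\theta(0)-\sum_{s<t}h_{t,s}\nabla\mathcal L_{\rm seq}(\theta(s)),\qquad 0\le h_{t,s}\le h_{t+1,s}.$$
We call this a *conic method*, since each update is a nonnegative combination of the negative gradients seen so far. The coefficients may be chosen adaptively, with full knowledge of the teacher. The *total step size* is $H_t:=\sum_{s<t}h_{t,s}$.

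Gradient descent with learning rates $\eta_s\ge0$ has $H_t=\sum_{s<t}\eta_s$. The heavy-ball method is conic, and so is the sequence of query points of Nesterov's method. With learning rates at most $\eta$ and momentum coefficients in $[0,1]$, their update at time $t$ has total coefficient at most $\eta(t+2)$, so $H_t\le2\eta t^2$.

## 3 Lower Bounds: The Slowdown Survives Every Learning Rate

With small steps, two processes compete. The root moves away from $\mathtt A$ because $R(\mathtt A)$ is large, while training below $\mathtt A$ reduces $R(\mathtt A)$. We first bound the speed of the second process (Section 3.1). We then show that the first one wins, both for the teacher of SFR (Section 3.2) and for a harder teacher (Section 3.3).

### 3.1 Continuations Are Learned at a Bounded Speed

Define the *clock* of a prefix $c$ by
$$\tau_t(c):=\sum_{s<t}h_{t,s}\pi_s(c).$$
It measures how much training the subtree at $c$ has received. Clocks are nondecreasing in $t$, and
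$$\tau_t(\emptyset)=H_t,\qquad\tau_t(c)=\tau_t(c\mathtt A)+\tau_t(c\mathtt B),\qquad\rho_t(c)=\sum_{s<t}h_{t,s}d_s(c).\tag{4}$$
Call $c$ *regular* if the teacher gives $\mathtt A$ probability $1-\delta$ at $c$ and at all its extensions. Complete outputs count as regular.

**Lemma 1** (proof in Appendix A.1). *Under any conic method, every regular prefix $c$ satisfies*
$$\big|R_t(c)-(L-|c|)\kappa\big|\le\Lambda^2\,\tau_t(c)\qquad\text{for all }t.$$

The speed $\Lambda^2$ does not depend on the depth of the subtree. The reason is that a prefix cannot move away from uniform without passing part of its clock to each child. Every level that is learned thus uses up training that the next level on the path does not receive.

### 3.2 No Schedule Solves the Original Task Efficiently

By (2), the root's log-odds falls at a rate of about $R(\mathtt A)$ per unit of the clock $\tau(\mathtt A)$. By Lemma 1, $R(\mathtt A)$ falls at a rate of at most $\Lambda^2$ on the same clock. The probability of $\mathtt A$ therefore becomes exponentially small while $R(\mathtt A)$ is still large, and the clock nearly stops.

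**Theorem 1** (proof in Appendix A.2). *Let the teacher be $q^{(0)}$, and suppose that a conic method reaches $\pi_t(\mathtt A)>\frac12$.*

- ***Original task.** If $\delta=e^{-L}$ and $L\ge50$, then $H_t>\exp(L^2/16)$. Moreover, gradient descent with any constant $\eta>0$ has*
$$T_{\rm seq}\ge\frac{\exp\big(\max\{1,\eta\}L^2/16\big)}{\min\{1,\eta\}}.$$
- ***Less confident teachers.** If $\delta\le\frac14$ and $\ln(1/\delta)=o(L)$, then $\ln H_t\ge(1-o(1))L\kappa$ as $L\to\infty$, uniformly over conic methods.*

For $\eta\ge1$, the displayed bound is that of SFR and follows from their one-step argument. The bounds on $H_t$, and hence the case $\eta<1$, are new. They show that bounded learning rates need $\exp(\Omega(L^2))$ steps under any schedule, even with momentum. For $\delta=L^{-a}$ with fixed $a>0$, the second part gives $H_t\ge L^{(a/2-o(1))L}$.

### 3.3 A Decoy Branch Raises the Exponent

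When $\delta=e^{-L}$, the two rates above have the same order, and the argument loses a constant factor in the exponent. We remove this loss by trapping the student a second time, one level lower.

Let $q^{(m)}$ agree with $q^{(0)}$, except that it is uniform at the prefixes $\mathtt{AB}w$ with $|w|<m$. Then $q^{(m)}\in\mathcal T_\delta$. The $m$ uniform levels make $R_0(\mathtt{AB})$ smaller than $R_0(\mathtt{AA})$ by $m\kappa$, which draws the student to $\mathtt{AB}$. They also split the clock of $\mathtt{AB}$ among $2^m$ subtrees, so almost nothing is learned there. Consequently, $R(\mathtt A)$ stays close to its initial value while the root moves.

**Theorem 2** (proof in Appendix A.3). *Let $\delta\le\frac1{60}$, and suppose that $m:=\lceil16\ln(L\Lambda)\rceil\le L-12$. If a conic method with teacher $q^{(m)}$ reaches $\pi_t(\mathtt A)>\frac12$, then*
$$H_t>\frac{\exp\big((L-m-9)\kappa\big)}{2L\kappa}.$$

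## 4 Upper Bounds: The Separation Is Sharp

We now show that no teacher in $\mathcal T_\delta$ has a larger leading exponent than $q^{(m)}$ (Section 4.1), and we determine the token-level time (Section 4.2).

### 4.1 The Initial Divergence Controls the Time of Sequence-Level OPD

The student can be trapped at any of the $L$ positions, and each update is scaled by the product of all earlier token probabilities. Multiplying the worst-case delays would give an exponent of order $L^2\lambda$. The next theorem shows that the delays only add.

**Theorem 3** (proof in Appendix A.4). *Take any teacher and any initial student, and run gradient descent on $\mathcal L_{\rm seq}$ with learning rates $\eta_t\in[0,2]$. Fix an output $y$. Let $\bar R$ be the maximum of $R_0(c)$ over the prefixes $c$ of $y$, including $\emptyset$. Let $\alpha$ be the smallest initial probability of either token at a proper prefix of $y$. Then, for every $n$,*
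$$\sum_{t<n}\eta_t\big(q(y)-\pi_t(y)\big)\le E:=\frac{18L(\bar R+1)e^{\bar R}}{\alpha}.$$
*If $\bar R$ and $\alpha$ are instead taken over all prefixes, then also $H_n\,\mathcal L_{\rm seq}(\theta(n))\le2^LE$.*

For a constant learning rate, the student thus reaches $\pi_t(y)\ge q(y)-\epsilon$ within $E/(\eta\epsilon)$ steps. In particular, a warm start with $\bar R=O(\ln L)$ and $1/\alpha=\mathrm{poly}(L)$ is enough for polynomial time. For the uniform student, Theorems 2 and 3 match.

**Corollary 1** (proof in Appendix A.4). *Fix $\epsilon\in(0,\frac18)$, and let $\delta=\delta(L)$ satisfy (3) and $\ln\lambda=o(L)$. Uniformly over $\eta\in(0,2]$,*
$$L\kappa-O\big(\lambda\ln(L\lambda)\big)\le\max_{q\in\mathcal T_\delta}\ln(\eta T_{\rm seq})\le L\kappa+O\big(\ln(L\lambda)\big).$$
*The worst-case time is therefore $\eta^{-1}\delta^{-(1/2+o(1))L}$. For $\delta=e^{-L}$, it is $\eta^{-1}\exp\big(L^2/2-O(L\ln L)\big)$.*

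A larger vocabulary cannot change the order of the exponent.

**Proposition 1** (proof in Appendix A.5). *Let $\mathcal V$ be any finite vocabulary, let all teacher next-token probabilities be at least $\delta$, and put $\Gamma:=L\ln(1/\delta)$. Run gradient descent on $\mathcal L_{\rm seq}$ from the uniform student with $\eta\in(0,\frac12]$. For every output $y$ and $\epsilon\in(0,1)$, there is a time $t\le6L^3\Gamma e^{5\Gamma}/(\eta\epsilon^2)$ with $\pi_t(y)\ge(1-\epsilon)q(y)$.*

### 4.2 Token-Level RKL Takes a Sublinear Number of Steps

For FKL and JS, Theorems 1 and 3 of SFR already give the order $L\ln L$. For RKL, which is the direct counterpart of the sequence-level objective, they leave a gap between $\ln L$ and $L\ln L$. We close it.

**Theorem 4** (proof in Appendix A.6). *Assume (3), and let $k:=\lfloor\frac12\log_2\lambda\rfloor$. For every $q\in\mathcal T_\delta$ and $\eta\in(0,2]$,*
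$$\frac{L}{\lceil\log_{3/2}(2L\lambda)\rceil}\le T_{\rm tok}\le\Big\lceil\frac Lk\Big\rceil\left(\Big\lceil\frac8\eta\Big\rceil+\Big\lceil\frac{16L}{\eta\epsilon\lambda}\Big\rceil\right).$$
*For $\delta=e^{-L}$ and fixed $\eta,\epsilon$, this gives $T_{\rm tok}=\Theta(L/\ln L)$.*

The upper bound scales as $1/\eta$, as does the lower bound on $T_{\rm seq}$ from Theorem 2. For $q^{(m)}$ with $\delta=e^{-L}$, the ratio $T_{\rm seq}/T_{\rm tok}$ is therefore at least $\exp\big((\frac12-o(1))L^2\big)$ at every $\eta\in(0,2]$.

## 5 Related Work

**Sequence-level vs. token-level OPD.** The task, the future agreement bias and the gradient formula are due to SFR. So are the observations that the $\mathtt B$ subtree never moves and that a suppressed root recovers slowly. Our lower bounds add a proof that the root becomes suppressed under every conic method, which requires tracking the entire subtree below $\mathtt A$. Other comparisons of the two objectives concern gradient variance (Fu et al., 2026), noisy teachers (Zhang et al., 2026) and restricted student classes (Agrawal et al., 2026).

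**Lower bounds for softmax policy gradient.** Mei et al. (2020a) studied slow escape from nearly deterministic softmax policies. Li et al. (2021) proved a superexponential lower bound, also proportional to $1/\eta$, for unregularized policy gradient with a small constant step size. Their chain of states that delay one another is a precedent for the nested trap in Theorem 2. Their construction uses designed rewards, stochastic transitions and a uniform start distribution. In our setting there is a single start state, and the optimal continuation cost is zero at every prefix.

**Upper bounds with regularization.** Sequence-level OPD is entropy-regularized policy gradient with reward $\ln q$. Mei et al. (2020b) and Liu et al. (2024) proved linear convergence of that method in discounted problems where every state has positive initial probability. That assumption fails on a tree entered only at its root. Our monotonicity arguments follow the state-by-state improvement approach of Liu et al. We are not aware of an earlier bound of the form in Theorem 3.

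## 6 Conclusion

The exponential cost of sequence-level OPD on the tree navigation task cannot be removed by smaller steps, warm-up or momentum. Its worst-case exponent is, to leading order, the largest possible initial RKL divergence $L\kappa$. Token-level OPD with the same divergence solves every task in the same class in polynomial time.

### 6.1 Limitations and Future Work

**Remaining constants.** For the particular teacher $q^{(0)}$ with $\delta=e^{-L}$, we determine $\ln(\eta T_{\rm seq})$ only up to a constant factor. We also do not claim that the constant $5$ in Proposition 1 is optimal.

**Other optimizers and students.** Like Theorem 1 of SFR, our results assume exact gradients and a tabular student. They do not cover sampled gradients, shared parameters, or preconditioned methods such as Adam and natural policy gradient. Since Theorems 1 and 2 bound the total step size, they also do not exclude schedules with exponentially large steps.

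## Appendix A: Deferred Proofs

We omit the argument $c$ when the prefix is clear, and write $x_+:=\max\{x,0\}$.

### A.1 Proof of Lemma 1

For regular $c$, we have $R_0(c)=(L-|c|)\kappa$. We argue by induction from the leaves, where the claim is trivial. Suppose that it holds at both children of $c$, and put $x_t:=\Lambda\tau_t(c)$. Since $R_0(c\mathtt A)=R_0(c\mathtt B)$,
$$|g_t|\le\lambda+\Lambda^2\big(\tau_t(c\mathtt A)+\tau_t(c\mathtt B)\big)=\lambda+\Lambda x_t.$$

**Part I: the prefix moves slowly.** We show by induction on $t$ that $|\rho_t|\le x_t$ whenever $x_t\le2$. For such a $t$, every $s<t$ has $|\rho_s|\le x_s\le2$. So (2) gives $|d_s|\le\frac\Lambda2\pi_s(c)(1+x_s)$. By (4) and Lemma 2 below with $\psi(u)=-(1+\Lambda u)$,
$$|\rho_t|\le\frac12\int_0^{x_t}(1+x)\,dx=\frac{x_t}2+\frac{x_t^2}4\le x_t.$$
Put $\bar x_t:=\min\{x_t,2\}$. As $\sigma$ is $\frac14$-Lipschitz and $|p_t-\frac12|\le\frac12$, we obtain $|p_t-\frac12|\le\bar x_t/4$ for all $t$.

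**Part II: both children receive part of the clock.** For either token $v$, Part I gives $\pi_s(cv)\ge\pi_s(c)(\frac12-\frac{x_s}4)_+$. By Lemma 2,
$$\Lambda\tau_t(cv)\ge\int_0^{x_t}\Big(\frac12-\frac x4\Big)_+dx=\frac{\bar x_t}2-\frac{\bar x_t^2}8\ge\frac{\bar x_t}4\ge\Big|p_t-\frac12\Big|.\tag{5}$$

**Part III: closing the induction.** We have $\mathrm{kl}(p\|1-\delta)-\kappa=\mathrm{kl}(p\|\frac12)-\lambda(p-\frac12)$. Also $0\le\mathrm{kl}(p\|\frac12)\le4(p-\frac12)^2\le2|p-\frac12|$. Hence (1), the induction hypothesis and (5) give
$$|R_t(c)-R_0(c)|\le\Lambda\big|p_t-\tfrac12\big|+\Lambda^2\max_v\tau_t(cv)\le\Lambda^2\Big(\min_v\tau_t(cv)+\max_v\tau_t(cv)\Big)=\Lambda^2\tau_t(c).\qquad\blacksquare$$

#### A.1.1 Auxiliary Lemma

**Lemma 2.** *For any conic method, prefix $c$ and nonincreasing $\psi:[0,\infty)\to\mathbb R$,*
$$\sum_{s<t}h_{t,s}\pi_s(c)\,\psi(\tau_s(c))\ge\int_0^{\tau_t(c)}\psi(u)\,du.$$

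*Proof.* For $s\le t$, let $u_s:=\sum_{i<s}h_{t,i}\pi_i(c)$. Then $u_0=0$ and $u_t=\tau_t(c)$. Since $h_{t,i}\ge h_{s,i}$, we have $u_s\ge\tau_s(c)$. The term with index $s$ is therefore at least $(u_{s+1}-u_s)\psi(u_s)\ge\int_{u_s}^{u_{s+1}}\psi$. Summing over $s$ proves the claim. $\blacksquare$

### A.2 Proof of Theorem 1

If all log-odds in the subtree at $\mathtt B$ are zero, then $R$, $g$ and $d$ vanish there. By (4) and induction on $t$, it follows that $R_t(\mathtt B)=0$ for all $t$.

Put $G:=(L-1)\kappa-\lambda$. Since $\mathtt A$ is regular, Lemma 1 gives
$$g_t(\emptyset)=\lambda-R_t(\mathtt A)\le\min\big\{\lambda,\ -G+\Lambda^2\tau_t(\mathtt A)\big\}.$$
Apply Lemma 3(ii) below at the root, with $U=\lambda$ and $\gamma=\Lambda^2$. For any $K\ge2$ with $K+\Lambda\sqrt{2K}\le G$, it yields
$$\pi_t(\mathtt A)>\tfrac12\quad\Longrightarrow\quad H_t>\frac{e^{K-1}}{2(\lambda+K)}.\tag{6}$$

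**Original task.** Here $\lambda\le L$ and $L/2-\ln2\le\kappa\le L/2$, so $L^2/2-2.2L\le G\le L^2/2$. Take $K=L^2/15$. For $L\ge50$,
$$K+\Lambda\sqrt{2K}\le0.433L^2+0.732L\le G.$$
Also $2(\lambda+K)\le L^2$ and $L^2/240\ge1+2\ln L$. Thus (6) gives $H_t>e^{L^2/16}$. Since $H_t=\eta t$ for gradient descent, this proves the bound on $T_{\rm seq}$ for $\eta\le1$.

For $\eta\ge1$, put $u:=\eta L^2\ge2500$. The first step gives $\rho_1(\emptyset)=-\eta G/2$, where $0.228u\le\eta G/2\le u/4$. Lemma 3(i) with $t_0=1$ and $K=\eta G/2$ gives
$$T_{\rm seq}>\frac{e^{K-1}}{2\eta(\lambda+K)}\ge\frac{e^{0.228u-1}}{u^2}\ge e^{u/16}.$$

**Less confident teachers.** For $\delta\le\frac14$, we have $\Lambda=O(\kappa)$. Hence $G=(1-O(1/L))L\kappa$, and $\Lambda\sqrt{2G}=O(\sqrt{\kappa/L})\,L\kappa=o(L\kappa)$. For large $L$, the choice $K=G-\Lambda\sqrt{2G}=(1-o(1))L\kappa$ is admissible in (6), which proves the claim. $\blacksquare$

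#### A.2.1 Auxiliary Lemma

Part (i) of the next lemma adapts the slow recovery argument of SFR to conic methods. Part (ii) replaces their large first step.

**Lemma 3.** *Fix a conic method, a prefix $c$, and numbers $K\ge2$ and $U\ge0$. Let $n$ be a time such that*
$$\tau_n(c)\le\frac{e^{K-1}}{2(U+K)}\qquad\text{and}\qquad g_t(c)\le U\quad\text{for all }t\le n.$$

*(i) If $\rho_{t_0}\le-K$ and $d_s\le0$ for all $s<t_0$, then $\rho_t\le1-K$ for $t_0\le t\le n$.*

*(ii) Let $G>K$ and $\gamma>0$ satisfy $(G-K)^2\ge2\gamma K$. Suppose that $g_t\le-G+\gamma\tau_t(c\mathtt A)$ for all $t\le n$. Then, at each $t\le n$, either $\rho_t\le1-K$, or both $\rho_t\le0$ and $g_t<0$.*

*Proof.* (i) We use induction on $t$. The function $\xi\mapsto e^\xi(U-\xi)$ increases for $\xi\le-1$. So, for $t_0\le s<t$,
$$d_s\le2\pi_s(c)e^{\rho_s}(U-\rho_s)\le2\pi_s(c)e^{1-K}(U+K).$$
For $s<t_0$, we have $h_{t,s}d_s\le h_{t_0,s}d_s$. By (4),
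$$\rho_t\le\rho_{t_0}+2e^{1-K}(U+K)\tau_t(c)\le1-K.$$

(ii) Let $t_0$ be the first time with $\rho_{t_0}\le-K$, or $\infty$ if there is none. Put $\psi(u):=(G-K-\gamma u)_+$. We claim that
$$\rho_t\le0\quad\text{and}\quad\gamma\tau_t(c\mathtt A)<G-K\qquad\text{for all }t\le n\text{ with }t<t_0.$$
At any such time $s$ where the claim holds, $g_s\le-K-\psi(\tau_s(c\mathtt A))<0$. Since $\rho_s>-K$ and $2(1-p_s)\ge1$, (2) then gives
$$d_s\le-\pi_s(c\mathtt A)\,\psi(\tau_s(c\mathtt A))\le0.$$
If the claim holds at all $s<t$, then (4) and Lemma 2 give $\rho_t\le-\int_0^{\tau_t(c\mathtt A)}\psi\le0$. If $\gamma\tau_t(c\mathtt A)\ge G-K$, this integral would equal $(G-K)^2/(2\gamma)\ge K$, contradicting $t<t_0$. This proves the claim, and with it the second alternative for $t<t_0$. For $t\ge t_0$, part (i) applies. $\blacksquare$

### A.3 Proof of Theorem 2

Put $N:=L\Lambda$ and $r:=(L-2-m)\kappa$. Since $\lambda\ge\ln59>4$, we have $\Lambda\ge6$ and $\kappa\ge\lambda/2-\ln2\ge\Lambda/5$. It follows that
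$$N\ge72,\qquad r\ge10\kappa\ge2\Lambda,\qquad r+\lambda+1\le N,\qquad2^m\ge N^{11}\ge2N^2\Lambda^2.$$

**Part I: the decoy barely changes.** At all times, $\rho_t(\mathtt{AB}w)=0$ for $|w|<m$, and the $2^m$ subtrees at the prefixes $\mathtt{AB}w$ with $|w|=m$ carry identical log-odds. Indeed, when this holds, $d$ vanishes on the $m$ uniform levels and is identical across those subtrees. The property therefore persists by (4).

Consequently, for $|w|=m$, we have $R_t(\mathtt{AB})=R_t(\mathtt{AB}w)$ and $\tau_t(\mathtt{AB}w)\le2^{-m}\tau_t(\mathtt A)$. The prefix $\mathtt{AB}w$ is regular, so Lemma 1 gives
$$|R_t(\mathtt{AB})-r|\le1\qquad\text{whenever }\tau_t(\mathtt A)\le2N^2.\tag{7}$$

**Part II: the second token is trapped.** Fix $n$ with $\tau_n(\mathtt A)\le2N^2$, and put $G_1:=m\kappa-\lambda-1$. The prefix $\mathtt{AA}$ is regular, with $R_0(\mathtt{AA})=r+m\kappa$. By (7) and Lemma 1, for all $t\le n$,
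$$g_t(\mathtt A)=\lambda-R_t(\mathtt{AA})+R_t(\mathtt{AB})\le\min\big\{N,\ -G_1+\Lambda^2\tau_t(\mathtt{AA})\big\}.$$
Let $K_1:=4\ln N$, so that $8\le K_1\le N$ and $m\ge4K_1$. Then
$$G_1\ge\Lambda\Big(\frac{4K_1}5-1\Big)\ge\Lambda\Big(\frac{K_1}6+\frac{K_1}2\Big)\ge K_1+\Lambda\sqrt{2K_1},\qquad\frac{e^{K_1-1}}{2(N+K_1)}\ge\frac{N^3}{4e}\ge2N^2.$$
So Lemma 3(ii) applies at $c=\mathtt A$ with $(G,K,U,\gamma)=(G_1,K_1,N,\Lambda^2)$. One of two cases holds.

- If $\rho_n(\mathtt A)\le1-K_1$, then $p_n(\mathtt A)\le1/N$. By (1), $R_n(\mathtt A)\ge(1-1/N)R_n(\mathtt{AB})\ge R_n(\mathtt{AB})-1$.
- If $g_n(\mathtt A)<0$, then $R_n(\mathtt{AA})>R_n(\mathtt{AB})$. By (1), $R_n(\mathtt A)\ge R_n(\mathtt{AB})$.

With (7), we conclude that $R_n(\mathtt A)\ge r-2$ whenever $\tau_n(\mathtt A)\le2N^2$.

**Part III: the first token is trapped.** As in Appendix A.2, $R_t(\mathtt B)=0$, so $g_t(\emptyset)=\lambda-R_t(\mathtt A)\le\lambda$. Put $G_0:=r-\lambda-2$. For all $t$,
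$$g_t(\emptyset)\le-G_0+\frac{\tau_t(\mathtt A)}{2N}.$$
This follows from Part II if $\tau_t(\mathtt A)\le2N^2$. Otherwise, the right side exceeds $\lambda$.

Let $K_0:=G_0-1$, which lies in $[2,N]$. Lemma 3(ii) applies at the root with $(G,K,U,\gamma)=(G_0,K_0,\lambda,\frac1{2N})$. Hence $\pi_t(\mathtt A)>\frac12$ implies
$$H_t>\frac{e^{r-\lambda-4}}{2(r-3)}\ge\frac{e^{(L-m-9)\kappa}}{2L\kappa},$$
where we used $\lambda+4\le4\Lambda/3\le7\kappa$. $\blacksquare$

### A.4 Proofs of Theorem 3 and Corollary 1

Fix $n$, put $M:=(\bar R+1)/\alpha$, and define
$$I(c):=\sum_{t<n}\eta_t\,\pi_t(c)\,e^{R_t(c)}.$$
The main step is to show that, for every edge from $c$ to $cv$ on the path to $y$,
$$I(cv)\ge q(v\mid c)\,I(c)-18Me^{\bar R}.\tag{8}$$

**Part I: every continuation divergence decreases.** Fix any prefix $c$ and time $t$. Write $\rho,p,g,R$ for the values at time $t$, and $\rho^+,p^+,R^+$ for those at time $t+1$. Since $2\eta_t\pi_t(c)p(1-p)\le1$, (2) shows that $\rho^+$ lies between $\rho$ and $g$.

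Let $f(\xi)$ be the right side of (1) at $p(c)=\sigma(\xi)$, with the children's values frozen at time $t$. Then $f'(\xi)=\sigma'(\xi)(\xi-g)$, and so
$$f(\rho)-f(\rho^+)=\int_\rho^{\rho^+}\sigma'(\xi)(g-\xi)\,d\xi\ge\int_\rho^{\rho^+}\sigma'(\xi)(\rho^+-\xi)\,d\xi=\mathrm{kl}(p\|p^+).$$
By induction from the leaves, the children's values do not increase. Therefore
$$R^+\le f(\rho^+)\qquad\text{and}\qquad R-R^+\ge\mathrm{kl}(p\|p^+)\ge0.\tag{9}$$

**Part II: a potential for one edge.** Consider an edge on the path to $y$. By symmetry, assume that its token is $\mathtt A$, and write $\beta:=q(\mathtt A\mid c)$.

Let $b:=R_0(c\mathtt B)-\ln(1-\beta)\ge0$. By (1), $\bar R\ge R_0(c)\ge\alpha b-\ln2$, so $b\le M$. By (9), $g_t\le b$ for all $t$. Since $|\rho_0|\le\ln(1/\alpha)\le M$ and each step moves $\rho$ toward $g$ without passing it, $\rho_t\le M$ for all $t$. Define
$$\varphi(\xi):=e^{-\xi}+M-\xi,\qquad\Psi_t:=\beta e^{R_t(c)}\varphi(\rho_t).$$
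Then $\varphi(\rho_t)\ge0$ and $\Psi_0\le3Me^{\bar R}$.

At a fixed time $t$, put $a:=\eta_t\pi_t(c)\le2$, $S:=R_t(c\mathtt A)$ and $\ell:=(1-p)(g-\rho)$. Rearranging (1) gives
$$f(\xi)=\ln\frac{\sigma(\xi)}\beta+S+(1-\sigma(\xi))(g-\xi).\tag{10}$$
In particular, $\beta e^Re^{-\ell}=pe^S$. By (2), $\Delta:=\rho^+-\rho=2ap\ell$. We claim that
$$\Psi_{t+1}-\Psi_t\le2a\beta e^R(e^{-\ell}-1)+64e^{\bar R}(R-R^+).\tag{11}$$
There are three cases. In the first two, we use $\Psi_{t+1}-\Psi_t\le\beta e^R(\varphi(\rho^+)-\varphi(\rho))$, which holds because $R^+\le R$.

*Case 1: $p\le\frac14$.* Here $2ap\le1$, so convexity gives $e^{-\Delta}-1\le2ap(e^{-\ell}-1)$. Also $-\ell\le e^{-\ell}-1$. Hence
$$\varphi(\rho^+)-\varphi(\rho)=\frac{1-p}p(e^{-\Delta}-1)-2ap\ell\le2a(e^{-\ell}-1).$$

*Case 2: $p>\frac14$ and $p^+\ge\frac18$.* We have $\varphi'(\rho)=-1/p$. Between $\rho$ and $\rho^+$, we have $\varphi''=\sigma'/\sigma^2\le64\sigma'$. Taylor's formula and the integral identity in Part I give
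$$\varphi(\rho^+)-\varphi(\rho)=-2a\ell+\int_\rho^{\rho^+}\varphi''(\xi)(\rho^+-\xi)\,d\xi\le2a(e^{-\ell}-1)+64\,\mathrm{kl}(p\|p^+).$$
Now (11) follows from (9) and $\beta e^R\le e^{\bar R}$.

*Case 3: $p>\frac14$ and $p^+<\frac18$.* Here $g\le\rho^+<\rho$ and $\ell<0$. By (9) and Pinsker's inequality, $R-R^+\ge\frac1{32}$. By (9) and (10), $R^+\le\ln(p^+/\beta)+S$. Therefore
$$\beta e^{R^+}e^{-\rho^+}\le(1-p^+)e^S\le e^{\bar R}\le32e^{\bar R}(R-R^+).$$
Since $-\Delta\le-2a\ell\le2a(e^{-\ell}-1)$, we also have
$$\beta e^{R^+}(M-\rho^+)\le\beta e^R(M-\rho-\Delta)\le\Psi_t+2a\beta e^R(e^{-\ell}-1).$$
Adding the last two displays proves (11).

**Part III: summing over time and edges.** The first term on the right of (11) equals $2a(pe^S-\beta e^R)$. Summing (11) over $t<n$ gives
$$0\le\Psi_n\le3Me^{\bar R}+2\big(I(c\mathtt A)-\beta I(c)\big)+64\bar Re^{\bar R}.$$
As $\alpha\le\frac12$, we have $64\bar R\le32M$, and (8) follows. Applying (8) along the $L$ edges of the path gives
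$$\sum_{t<n}\eta_t\pi_t(y)=I(y)\ge q(y)I(\emptyset)-E.\tag{12}$$
Since $I(\emptyset)\ge H_n$, this proves the first assertion.

For the second, sum (12) over all $y$ to get $I(\emptyset)-H_n\le2^LE$. By $e^x-1\ge x$ and (9), the left side is at least $H_nR_n(\emptyset)$. $\blacksquare$

**Proof of Corollary 1.** For $q\in\mathcal T_\delta$ and the uniform student, $\alpha=\frac12$. Each position contributes at most $\kappa$ to $R_0$, so $\bar R\le L\kappa$. For $t<T_{\rm seq}$, we have $q(y^\star)-\pi_t(y^\star)>\epsilon/2$. Theorem 3 therefore gives
$$\eta T_{\rm seq}\le\frac{72L(L\kappa+1)e^{L\kappa}}\epsilon.$$
For the lower bound, (3) implies $\delta\le\frac1{64}$, and $\ln\lambda=o(L)$ implies $m=O(\ln(L\lambda))=o(L)$. So Theorem 2 applies for large $L$ and gives the stated bound. Finally, $\lambda\to\infty$ by (3), so $\kappa=(\frac12+o(1))\ln(1/\delta)$. $\blacksquare$

### A.5 Proof of Proposition 1

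At a prefix $c$, let $z_w$ and $p_w$ be the student's logits and probabilities, and put $Z:=\sum_we^{z_w}$. We may take all initial logits to be zero. Define
$$b_w:=\ln q(w\mid c)-R(cw)\in[-\Gamma,0],\qquad\ell_w:=b_w-\ln p_w+R(c).$$
The chain rule reads $R(c)=\sum_wp_w(\ln p_w-b_w)$, so $\sum_wp_w\ell_w=0$. Differentiating it shows that a gradient step adds $\Delta_w:=ap_w\ell_w$ to $z_w$, where $a:=\eta\pi(c)\le\frac12$. A superscript $+$ again denotes the next iterate.

**Part I: descent.** With the children frozen, the step lowers $R(c)$ by $D:=\sum_wp_w^+\ell_w-\mathrm{KL}(p^+\|p)$. Let $W:=Z^+/Z=\sum_wp_we^{\Delta_w}$. Since $W\ln W\ge W-1\ge\sum_wp_w\Delta_w$,
$$W\,\mathrm{KL}(p^+\|p)=\sum_wp_w\Delta_we^{\Delta_w}-W\ln W\le\sum_wp_w\Delta_w(e^{\Delta_w}-1).$$
Hence $WD\ge\sum_wp_w(\ell_w-\Delta_w)(e^{\Delta_w}-1)$, and every term of this sum is nonnegative. By induction from the leaves, each $R_t(c)$ is nonincreasing in $t$, so each $b_w$ is nondecreasing. Keeping a single term with $\ell_v>0$ gives
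$$R(c)-R^+(c)\ge\frac{ap_v^2\ell_v^2}{2W}=\frac{a\,e^{2z_v}\ell_v^2}{2ZZ^+}.\tag{13}$$

**Part II: bounded logits.** We adapt to moving targets a maximum principle from the proof of Theorem 2 of SFR. The logits always sum to zero, so $Z\ge1$ and
$$\mu:=\sum_wp_w(z_w-b_w)=R(c)+\ln Z\ge0.$$
As $\ell_w=b_w+\mu-z_w$, the new logit $z_w^+$ is a convex combination of $z_w$ and $b_w+\mu$. It follows that $z_w\ge-\Gamma$ at all times. It also follows that $\max_w(z_w-b_w)$ never increases, so $Z\le e^\Gamma\sum_we^{b_w}\le e^\Gamma$. The right side of (13) is therefore at least $\frac a2e^{-4\Gamma}\ell_v^2$.

**Part III: progress along $y$.** Let $\ell^{(j)}$ be the value of $\ell_{y_j}$ at the prefix $y_{<j}$. Telescoping gives
$$\pi(y_{\le j})=q(y_{\le j})\exp\Big(R(\emptyset)-R(y_{\le j})-\sum_{i\le j}\ell^{(i)}\Big).$$
If every $\ell^{(j)}$ is at most $\epsilon/L$, then $\pi(y)\ge(1-\epsilon)q(y)$. Otherwise, let $j$ be the first index with $\ell^{(j)}>\epsilon/L$. Since $q(c)e^{-R(c)}\ge e^{-\Gamma}$ for all $c$, we have $\pi(y_{<j})\ge e^{-\Gamma-1}$. So the step lowers $\sum_{i=1}^LR(y_{<i})$ by at least $\frac\eta2e^{-5\Gamma-1}\epsilon^2/L^2$. This sum lies in $[0,L\Gamma]$ and never increases. Hence there are at most $2eL^3\Gamma e^{5\Gamma}/(\eta\epsilon^2)$ such steps. $\blacksquare$

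### A.6 Proof of Theorem 4

Let $\rho_{t,j}$, $p_{t,j}$ and $\pi_{t,j}$ be the values of $\rho_t$, $p_t$ and $\pi_t$ at the prefix $\mathtt A^{j-1}$, for $1\le j\le L$. The token-level update is
$$\rho_{t+1,j}-\rho_{t,j}=2\eta\,\pi_{t,j}\,p_{t,j}(1-p_{t,j})(\lambda-\rho_{t,j}).\tag{14}$$
The coefficient of $\lambda-\rho_{t,j}$ lies in $[0,1]$, so $0\le\rho_{t,j}\le\rho_{t+1,j}\le\lambda$. This monotonicity and the use of odds below come from SFR. The improvement comes from treating positions in blocks of logarithmic length.

**Upper bound.** Call position $j$ *finished* once its odds $e^{\rho_{t,j}}$ reach $L/\epsilon$. It then has $p_{t,j}\ge1-\epsilon/L$, so the task is solved when all positions are finished. At an unfinished position, (3) gives $\lambda-\rho_{t,j}\ge\lambda/2$. By (14) and $e^x\ge1+x$,
$$e^{\rho_{t+1,j}}-e^{\rho_{t,j}}\ge2\eta\,\pi_{t,j}\,p_{t,j}^2(\lambda-\rho_{t,j})\ge\frac{\eta\lambda}4\pi_{t,j}.\tag{15}$$

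By (3), $\lambda>4$, so $k\ge1$. Split the positions into $\lceil L/k\rceil$ consecutive blocks of size at most $k$. Consider a block of size $k'$ at a time when all earlier positions are finished. From then on, the block is reached with probability at least $1-\epsilon\ge\frac12$. So $\pi_{t,j}\ge2^{-k}\ge\lambda^{-1/2}$ throughout the block.

By (15), after $\lceil8/\eta\rceil$ steps all odds in the block are at least $\min\{L/\epsilon,2\sqrt\lambda\}\ge2k'$. From that time, $\pi_{t,j}\ge\frac12(1-\frac1{2k'})^{k'}\ge\frac14$ throughout the block. By (15) again, the block is finished after $\lceil16L/(\eta\epsilon\lambda)\rceil$ further steps. Summing over the blocks gives the upper bound.

**Lower bound.** Let $J:=\lceil\log_{3/2}(2L\lambda)\rceil$. We show by induction on $t\le L$ that $\rho_{t,j}\le t/(2L)$ for all $j>tJ$. This implies $p_{t,j}\le\sigma(\frac12)\le\frac23$ for those $j$.

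The claim holds at $t=0$. If it holds at $t$, then any position $j>(t+1)J$ is preceded by at least $J$ positions with $p_{t,i}\le\frac23$. Hence $\pi_{t,j}\le(2/3)^J\le1/(2L\lambda)$, and (14) raises $\rho_{t,j}$ by at most $1/(2L)$. This completes the induction.

For every $t<L/J$, we therefore have $\pi_t(y^\star)\le p_{t,L}\le\frac23<1-\epsilon$. Thus $T_{\rm tok}\ge L/J$. $\blacksquare$
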